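# One Layer for All Monotone Losses: The Limits of $\epsilon$-Softmax on Cosine Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss tolerates symmetric label noise if its sum over all labels is constant. The $\epsilon$-softmax layer of Wang et al. aims to give this property, approximately, to whichever loss follows it. We ask how well one layer can do this for all losses at once. We consider bias-free cosine classifiers with $K$ classes and $d$-dimensional features, and all nonincreasing $[0,1]$-valued losses of the labeled output. The *defect* of a layer is the largest oscillation of the label sum over these losses. For probability outputs and a fixed noise rate, the worst-case excess risk has the order of the defect divided by $K$.

For class prototypes at mutual distance at least 1 and $C\log^{3/2}K\le d\le K$, we prove that $\epsilon$-softmax has defect at least $c\sqrt{dK}/\log^{3/2}K$ for every $\epsilon$. The bound persists for any strictly increasing link function and any input-dependent normalizer and temperature. Random prototypes match it up to the logarithm. For $K\ge2d-1$ and prototypes in general position, the least defect of a continuous rank-preserving layer is exactly $d-1$. Our argument also shows that, for $d\le K\le e^{cd}$, any $K$ points on the sphere have cap discrepancy at least $\sqrt{d/K}$ up to a logarithmic factor.

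## 1 Introduction

Training labels are often wrong, and one of the simplest protections is the choice of loss. Ghosh et al. [1] showed that symmetric label noise does not move the risk minimizer when the loss is *symmetric*:

$$\sum_{k=1}^K L(f(x),k)=\text{const}.\tag{1.1}$$

A given loss can be altered to satisfy (1.1), by normalization [2] or by symmetrization [3]. Zhou et al. [4] observed that one can alter the outputs instead. If every output is a permutation of one fixed vector, then every loss that treats the classes alike satisfies (1.1). Such a layer supplies no gradient, so they approximated it with a low-temperature softmax and a sparsity penalty.

Wang et al. [5] proposed $\epsilon$-softmax, which adds $m\ge0$ to the largest softmax probability and divides all probabilities by $m+1$. Its outputs lie within $\epsilon=\sqrt{1-1/K}/(m+1)$ of a one-hot vector. Their excess risk bound is proportional to the amount by which (1.1) fails, and the smallness of this amount is an assumption on the individual loss. Exact permutations, in contrast, serve all losses at once. This leaves a question: *how close can a layer with usable gradients come to making every loss symmetric?*

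We answer it for bias-free cosine classifiers and bounded monotone losses. We call the worst failure of (1.1) over these losses the defect of the layer. Our contributions are as follows.

- **A nearly tight lower bound.** For prototypes at mutual distance at least 1 and $C\log^{3/2}K\le d\le K$, the best defect of $\epsilon$-softmax lies between $c\sqrt{dK}/\log^{3/2}K$ and $C\sqrt{dK}$. The lower bound holds for every $m$, strictly increasing link function, normalizer and temperature rule (Theorems 1 and 2).
- **An exactly optimal continuous layer.** For $K\ge2d-1$, every continuous rank-preserving layer has defect at least $d-1$. For prototypes in general position, a projection onto the convex hull of a permutation set attains $d-1$ (Theorem 3). At a fixed symmetric noise rate, this lowers the worst-case excess risk from about $\sqrt{d/K}$ to order $d/K$.
- **A geometric consequence.** For $d\le K\le e^{cd}$, no set of $K$ points on the sphere improves on the cap discrepancy of random points by more than a factor $O(\log^{3/2}(eK/d))$ (Corollary 1).

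## 2 Preliminary

**Problem Formulation.** Let $d,K\ge2$. A feature map $h$ sends each input to a unit vector $x\in\mathbb S^{d-1}\subset\mathbb R^d$. The classes have fixed, distinct prototypes $w_1,\dots,w_K\in\mathbb S^{d-1}$, and the logits are $z_k(x)=\langle w_k,x\rangle$. The prototypes are *$\gamma$-separated* if $\|w_k-w_l\|\ge\gamma$ for all $k\ne l$.

An output layer produces a vector $f(x)\in\mathbb R^K$. The loss on label $y$ is $\ell(f_y(x))$, where $\ell$ belongs to the set $\mathcal L$ of nonincreasing functions $\mathbb R\to[0,1]$. Logarithms are natural, and $c,C$ denote positive absolute constants.

**Label Noise Model.** A label is kept with probability $1-\eta$ and is otherwise replaced by a uniformly chosen different label. We assume $0<\eta<1-1/K$ and write $\bar\eta=\eta K/(K-1)$. The clean and noisy expected losses of $h$ are $\mathcal R(h)$ and $\mathcal R^\eta(h)$.

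**Symmetry Defect.** The defect of $f$ is

$$\delta(f)=\sup_{\ell\in\mathcal L}\ \sup_{x,x'\in\mathbb S^{d-1}}\Big|\sum_{k=1}^K\ell(f_k(x))-\sum_{k=1}^K\ell(f_k(x'))\Big|.$$

On a finite set, every $\ell\in\mathcal L$ is a convex combination of thresholds $\mathbb 1[u\le\theta]$. With $N_\theta(p)=\#\{k:p_k\le\theta\}$, it follows that

$$\delta(f)=\max_{\theta,x,x'}\big|N_\theta(f(x))-N_\theta(f(x'))\big|.\tag{2.1}$$

Thus $\delta(f)=0$ exactly when all outputs are permutations of one vector. We use three more immediate facts.

- **(F1)** The numbers of entries of $f(x)$ and of $f(x')$ in any interval differ by at most $2\delta(f)$.
- **(F2)** Applying one strictly increasing function to all entries does not change the defect.
- **(F3)** Overwriting at most $s$ entries at each $x$ changes the defect by at most $2s$.

**Rank Preservation.** A layer is *rank preserving* if $z_i(x)>z_j(x)$ implies $f_i(x)>f_j(x)$. Softmax and $\epsilon$-softmax are rank preserving. Such a layer retains the top-$k$ predictions of the logits for every $k$, which is the concern of All-$k$ consistency [5, 6].

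## 3 Methodology and Theoretical Investigation

We first relate the defect to noise tolerance and then bound it for two families of layers. All proofs are in Appendix B.

### 3.1 Robustness

**Lemma 1 (Defect and Excess Risk).** *Fix a layer with defect $\delta$. For every $\ell\in\mathcal L$, every data distribution and every class $\mathcal H$ of feature maps, each minimizer $h_\eta$ of $\mathcal R^\eta$ over $\mathcal H$ satisfies*

$$\mathcal R(h_\eta)-\inf_{h\in\mathcal H}\mathcal R(h)\le\frac{\bar\eta}{1-\bar\eta}\cdot\frac{\delta}{K}.$$

*If the outputs are probability vectors, then for some loss, distribution, class and minimizer, the left side is at least $\bar\eta\delta/(2K)$.*

The upper bound is the standard argument of [1, 7]. The converse shows that a lower bound on the defect is also a lower bound on the worst-case excess risk. For positive outputs, the loss in the converse can be a cross-entropy that is clipped on both sides and rescaled to $[0,1]$.

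### 3.2 The Limit of Softmax-Type Layers

**Definition 1 (Softmax-type layer).** A layer is *softmax-type with $s$ exceptions* if there are a strictly increasing function $\varphi$ and arbitrary functions $a(x)\in\mathbb R$ and $\tau(x)>0$ such that, at each $x$,

$$f_k(x)=\varphi\Big(\frac{z_k(x)-a(x)}{\tau(x)}\Big)$$

for all but at most $s$ indices $k$. The exceptional indices may depend on $x$, and their outputs are arbitrary. No continuity is required.

Sigmoid outputs, softmax at any temperature and softmax of standardized logits have $s=0$. For every $m$, $\epsilon$-softmax has $s=1$.

**Theorem 1 (Lower Bound).** *Let the prototypes be $\gamma$-separated, with $0<\gamma\le1$, and suppose that $C\gamma^{-2}\log^{3/2}K\le d\le K$. Every softmax-type layer with $s$ exceptions satisfies*

$$\delta(f)\ \ge\ c\,\gamma^2\,\frac{\sqrt{dK}}{\log^{3/2}K}-2s.$$

Since $\sqrt{dK}\ge d$, the term $2s$ can be absorbed into the constants when $s=1$. The next result shows that the order is correct.

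**Theorem 2 (Upper Bound).** *Let $3\le d\le K$, and draw the prototypes independently and uniformly from the sphere. For each fixed temperature $\tau\ge1$ and each $m\ge0$, $\epsilon$-softmax applied to $z/\tau$ satisfies $\mathbb E\,\delta(f)\le C\sqrt{dK}$. If $d\ge24\log K$, the prototypes are 1-separated with probability at least $1-1/K$.*

**Remark.** By (F2) and (F3), the parameter $m$ changes the defect of softmax by at most 2. The near-symmetry in Theorem 2 comes from the prototypes: the histogram of the logits is almost the same for every feature vector. Theorem 1 shows that neither a careful design of separated prototypes nor adaptive shifting and rescaling makes this histogram much more stable.

### 3.3 Projections of a Finite Point Set

Theorem 1 rests on a statement about arbitrary point sets. Let $\mu_x$ be the empirical distribution of $\langle w_1,x\rangle,\dots,\langle w_K,x\rangle$. For distributions on $\mathbb R$, put $\|\mu-\nu\|=\sup_I|\mu(I)-\nu(I)|$, where $I$ ranges over intervals. An *affine image* of $\nu$ is the law of $a+bZ$, where $Z\sim\nu$ and $b\ne0$. We write $\hat\nu(t)=\mathbb E\,e^{itZ}$.

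**Lemma 2.** *Let $w_1,\dots,w_K\in\mathbb R^d$ be arbitrary. Put $\lambda=\log(eK/d)$ and assume $20\lambda\le d\le K$. Let a distribution $\nu$ and positive numbers $R,\rho,B,T,\beta$ satisfy the following conditions, where $\kappa=2R/\rho$.*

1. *$\nu([-R,R])\ge0.9$, and $\nu(I)\le1/2$ for every interval $I$ of length at most $\rho$.*
2. *$\nu([-B,B])\ge1-\beta$, and $|\hat\nu(t)|\le\beta$ for $T\le t\le4\kappa T$.*

*If, for every unit vector $x$, the distribution $\mu_x$ is within distance $D<0.1$ of an affine image of $\nu$, then*

$$3\beta+(2+8\kappa TB)\,D\ \ge\ \frac1{27}\sqrt{\frac{d}{K\lambda}}.$$

The idea is that the unknown scale factors must form a quasi-norm on $\mathbb R^d$. A packing in this quasi-norm then gives $2^d$ nearly orthogonal Fourier feature vectors in dimension $2K$. The last step of the proof is the Welch bound [8], used as in Alon's lower bound for small-bias sample spaces [9].

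The *cap discrepancy* of $K$ points on the sphere is the supremum, over spherical caps, of the absolute difference between the fraction of points in the cap and its normalized area.

**Corollary 1.** *Let $\lambda=\log(eK/d)$ and $C\lambda\le d\le K$. Any $K$ points on $\mathbb S^{d-1}$ have cap discrepancy at least*

$$c\,\lambda^{-3/2}\sqrt{d/K}.$$

*Any $K$ points in $\mathbb R^d$ have a one-dimensional projection whose Kolmogorov distance from every nondegenerate normal law is at least the same amount.*

**Association with Discrepancy Theory.** Beck [10] proved the lower bound $c_dK^{-1/2-1/(2(d-1))}$ for caps. It is nearly sharp in fixed dimension but does not supply the factor $\sqrt d$. A hyperplane through $d$ of the points gives the bound $d/(2K)$. Random points achieve $C\sqrt{d/K}$, by the VC argument that Heinrich et al. [11] used for boxes. We know of no earlier lower bound that matches this rate jointly in $d$ and $K$, up to logarithms, for all point sets. Projections of random Gaussian point sets are studied in [12, 13]. In particular, [13] shows that their sorted coordinates are almost independent of the direction, which is the phenomenon behind Theorem 2.

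### 3.4 The Best Continuous Layer

The square-root barrier can be passed by leaving the softmax family. Fix a probability vector $v$ with $v_1<\dots<v_K$, and let $\mathcal P_v$ be its set of permutations. Let $\Pi_v$ be the Euclidean projection onto the convex hull of $\mathcal P_v$. This is the soft ranking operator of Blondel et al. [14]. For a one-hot vector it would be sparsemax [15].

**Theorem 3 (Exact Optimum).** *Let $K\ge2d-1$.*

1. *For any distinct prototypes, every continuous rank-preserving layer has $\delta(f)\ge d-1$.*
2. *Suppose that no affine hyperplane contains $d+1$ prototypes. For all sufficiently small $\tau>0$, the layer $f(x)=\Pi_v(z(x)/\tau)$ is continuous and rank preserving, outputs probability vectors, and has $\delta(f)=d-1$.*

The vector $v$ may be as close to one-hot as desired. The output is exactly a permutation of $v$ whenever all logits differ by more than $\tau$. By Lemma 1, this one layer bounds the excess risk of every loss in $\mathcal L$ by

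$$\frac{\eta\,(d-1)}{K-1-\eta K}.$$

## 4 Conclusion

We measured how nearly symmetric one output layer can make all bounded monotone losses of a bias-free cosine classifier. For well-separated prototypes and $C\log^{3/2}K\le d\le K$, the best defect of $\epsilon$-softmax and its softmax-type variants with one exception is $\sqrt{dK}$, up to a logarithmic factor. For prototypes in general position and $K\ge2d-1$, the best defect of a continuous rank-preserving layer is exactly $d-1$. Neither value depends on how close to one-hot the outputs are made.

## A Limitation and Discussion

**Comparing with the Guarantee for One Loss.** For a fixed loss that is continuous at 0 and 1, the label sum under $\epsilon$-softmax does tend to a constant as $m\to\infty$, as argued in [5]. Theorem 1 is compatible with this, because its hard loss depends on the layer. It shows that the convergence cannot be made uniform over losses.

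**Scope.** The upper bounds are informative when $K$ is much larger than $d$. The lower bounds extend to any feature domain that contains the unit sphere, but we do not treat class biases. We do not know whether the logarithmic factor or the separation hypothesis in Theorem 1 is necessary. The temperature in Theorem 3 depends on the prototypes. Our risk bounds concern population minimizers under symmetric noise, and we make no claims about optimization or empirical accuracy.

## B Proof of Theorems

We use two standard facts about a uniform point $\xi\in\mathbb S^{d-1}$ with $d\ge3$. The variable $\sqrt d\,\xi_1$ has variance 1 and density at most $1/\sqrt{2\pi}$. It also satisfies $\Pr(\sqrt d\,\xi_1\ge t)\le e^{-t^2/2}$ for $t\ge0$ [16].

### Proof of Lemma 1

Put $S(x)=\sum_k\ell(f_k(x))$. Averaging over the noise gives

$$\mathcal R^\eta(h)=(1-\bar\eta)\,\mathcal R(h)+\frac{\bar\eta}K\,\mathbb E[S\circ h].\tag{B.1}$$

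The upper bound follows because $S$ oscillates by at most $\delta$.

For the converse, assume $\delta>0$. By (2.1), there are a threshold loss and points $x,x'$ with $S(x)-S(x')=\delta$. Put

$$\Delta_k=\ell(f_k(x))-\ell(f_k(x'))\in\{-1,0,1\}.$$

Some label $j$ has $\Delta_j=1$. Not every label does, because $f(x)$ and $f(x')$ have the same sum. Hence some label distribution $q$ has $\sum_kq_k\Delta_k=0$.

Take two inputs. The first has probability $1-\alpha$ and label distribution $q$. The second has probability $\alpha$ and label $j$. Let $\mathcal H=\{h,h'\}$, where $h$ sends the inputs to $(x,x')$ and $h'$ sends them to $(x',x)$. Then $\mathcal R(h')-\mathcal R(h)=\alpha$, and (B.1) gives

$$\mathcal R^\eta(h')-\mathcal R^\eta(h)=(1-\bar\eta)\alpha+\frac{\bar\eta\delta}{K}(2\alpha-1).$$

This vanishes at

$$\alpha=\frac{\bar\eta\delta}{(1-\bar\eta)K+2\bar\eta\delta}\ge\frac{\bar\eta\delta}{2K}.$$

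For this $\alpha$, the map $h'$ is a noisy minimizer with excess risk $\alpha$.

Only finitely many output values occur in this example. If they are positive, the threshold agrees on them with a sufficiently steep ramp in $-\log p$, which is a clipped and rescaled cross-entropy. ∎

### Proof of Lemma 2

**Step 1: The scale factors form a quasi-norm.** On each line through the origin, pick one unit vector $x$. Choose $a(x)$ and $b(x)\ne0$ so that $\mu_x$ is within $D$ of the law of $a(x)+b(x)Z$. Extend these choices by $a(tx)=ta(x)$ and $b(tx)=tb(x)$ for real $t$. The distance is invariant under invertible affine maps of the line, so the approximation holds for every $x\ne0$.

Put $Q(x)=|b(x)|$. We claim that

$$Q(x+y)\le\kappa\,(Q(x)+Q(y)).\tag{B.2}$$

Condition 1 forces $\kappa>1$, so we may assume that $x$, $y$ and $x+y$ are nonzero. At least a fraction $0.9-D$ of the numbers $\langle w_k,x\rangle$ lie in an interval of length $2RQ(x)$, and similarly for $y$. So at least a fraction $0.8-2D$ of the numbers $\langle w_k,x+y\rangle$ lie in an interval of length $2R(Q(x)+Q(y))$. Therefore $\nu$ gives mass at least $0.8-3D>1/2$ to an interval of length

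$$\frac{2R\,(Q(x)+Q(y))}{Q(x+y)}.$$

This length must exceed $\rho$, which proves (B.2).

**Step 2: Packing.** Expanding in a basis and iterating (B.2) gives $Q(x)\le A\|x\|$ for some finite $A$. Moreover, $Q$ is bounded away from zero on the sphere. Otherwise there would be unit vectors $x_n\to x$ with $Q(x_n)\to0$, and then

$$0<Q(x)\le\kappa\big(Q(x_n)+A\|x-x_n\|\big)\to0.$$

Thus $U=\{Q\le1\}$ has finite, positive outer Lebesgue measure, and fewer than $2^d$ translates of $U$ cannot cover $2U$. We can therefore choose $M=2^d$ points $x_1,\dots,x_M\in2U$ in turn, each outside the translates $x_j+U$ of the earlier ones. By (B.2),

$$1<Q(x_i-x_j)\le4\kappa\qquad(i\ne j).$$

**Step 3: Nearly orthogonal vectors.** Define unit vectors

$$\psi_i=K^{-1/2}\big(\cos(T\langle w_k,x_i\rangle),\ \sin(T\langle w_k,x_i\rangle)\big)_{k\le K}\in\mathbb R^{2K}.$$

Fix $i\ne j$, and write $x=x_i-x_j$, $a=a(x)$ and $b=b(x)$. Let $\mu$ be the empirical distribution of $(\langle w_k,x\rangle-a)/b$, so that $\|\mu-\nu\|\le D$. With $g(u)=\cos(Ta+Tbu)$, we have

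$$\langle\psi_i,\psi_j\rangle=\int g\,d\mu,\qquad\Big|\int g\,d\nu\Big|\le|\hat\nu(Tb)|\le\beta.$$

Outside $[-B,B]$, the masses of $\nu$ and $\mu$ are at most $\beta$ and $\beta+D$. Inside, put $H(u)=(\mu-\nu)([-B,u])$, so that $|H|\le D$. Since $|g'|\le4\kappa T$, integration by parts gives

$$\Big|\int_{[-B,B]}g\,d(\mu-\nu)\Big|=\Big|g(B)H(B)-\int_{-B}^BH(u)g'(u)\,du\Big|\le(1+8\kappa TB)D.$$

Adding these bounds,

$$\omega:=\max_{i\ne j}|\langle\psi_i,\psi_j\rangle|\le3\beta+(2+8\kappa TB)D.\tag{B.3}$$

**Step 4: The Welch bound.** Let $n=\lfloor d/(20\lambda)\rfloor$, so that $n\ge d/(40\lambda)$. The tensors $\psi_i^{\otimes n}$ lie in a space of dimension

$$r=\binom{2K+n-1}{n}\le(3eK/n)^n.$$

Their Gram matrix $G$ satisfies $(\operatorname{tr}G)^2\le r\|G\|_F^2$. Hence $M^2\le r(M+M^2\omega^{2n})$, that is, $\omega^{2n}\ge1/r-1/M$.

The function $t\log(17K/t)$ increases on $(0,K]$, and $\lambda\ge1$. Therefore

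$$n\log\frac{17K}n\le\frac d{20\lambda}\big(\log340+\log\lambda+\lambda-1\big)\le0.3\,d<d\log2.$$

It follows that $2r\le(17K/n)^n\le M$, and so $\omega^{2n}\ge1/(2r)\ge(n/(17K))^n$. Thus $\omega^2\ge d/(680K\lambda)$. Together with (B.3), this proves the lemma. ∎

### Proof of Theorem 1

Put $\Lambda=\gamma^{-2}\log^{3/2}K$ and $\lambda=\log(eK/d)$. For $C$ large, the hypothesis gives $K\ge d\ge7$, $\lambda\le\log K\le\Lambda$ and $20\lambda\le d$.

**Step 1: One direction has a smooth histogram.** Let $y$ be a standard Gaussian vector, let $u_k=\langle w_k,y\rangle$, and let $\nu=\mu_y$. Set

$$R=10,\qquad\rho=\frac{\gamma}{100},\qquad\kappa=\frac{2000}\gamma,$$

$$B=\sqrt{2\log(20K)},\qquad T=\frac{2\sqrt{\log K}}\gamma,\qquad\beta=\sqrt{\frac{360\kappa T}K}.$$

We show that each of the following four events fails with probability at most $0.1$.

(a) *All $|u_k|$ are at most $B$.* The failure probability is at most $2Ke^{-B^2/2}=0.1$.

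(b) *The average of the $u_k^2$ is at most 10.* This follows from Markov's inequality. It implies $\nu([-R,R])\ge0.9$.

(c) *At most $K^2/10$ ordered pairs $k\ne l$ have $|u_k-u_l|\le\rho$.* Each pair does so with probability at most $\rho/\gamma=0.01$, and Markov's inequality applies. On this event, an interval of length at most $\rho$ and mass $q$ satisfies $q^2\le0.1+1/K\le1/4$.

(d) *We have $|\hat\nu|\le\beta$ on $J=[T,4\kappa T]$.* For $k\ne l$ and $t\ge T$, put $\zeta=t(w_k-w_l)$, so that $\|\zeta\|^2\ge4\log K$. Then $\mathbb E\,e^{it(u_k-u_l)}=e^{-\|\zeta\|^2/2}\le1/K$, and

$$\big|\mathbb E\,u_ku_le^{it(u_k-u_l)}\big|=\big|\langle w_k,w_l\rangle-\langle w_k,\zeta\rangle\langle w_l,\zeta\rangle\big|\,e^{-\|\zeta\|^2/2}\le2e^{-\|\zeta\|^2/4}\le\frac2K.$$

Here we used $1+u\le2e^{u/4}$ for $u\ge0$. For $k=l$, both expectations equal 1. Expanding the squares shows that $\mathbb E|\hat\nu(t)|^2$ and $\mathbb E|\hat\nu'(t)|^2$ are at most $3/K$ on $J$. Since $|J|\ge1$,

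$$\sup_J|\hat\nu|^2\le\frac1{|J|}\int_J|\hat\nu|^2+2\int_J|\hat\nu||\hat\nu'|\le\int_J\big(2|\hat\nu|^2+|\hat\nu'|^2\big).$$

The right side has expectation at most $36\kappa T/K=\beta^2/10$, and Markov's inequality gives (d).

Fix $y\ne0$ for which all four events hold. Then $\nu$ satisfies both conditions of Lemma 2.

**Step 2: All directions have nearly the same shape.** By (F2) and (F3), the map $x\mapsto\big((z_k(x)-a(x))/\tau(x)\big)_k$ has defect at most $\delta(f)+2s$. Apply (F1) to any unit vector $x$ and to $y/\|y\|$. This shows that $\mu_x$ is within

$$D=\frac{2(\delta(f)+2s)}K$$

of an affine image of $\nu$.

If $D\ge0.1$, then $\delta(f)+2s\ge K/20\ge\sqrt{dK}/20$, and we are done. Otherwise Lemma 2 applies. Our parameters satisfy

$$\beta^2K\lambda\le C_1\Lambda,\qquad(2+8\kappa TB)\sqrt\lambda\le C_2\Lambda$$

for absolute constants $C_1,C_2$. Since $d\ge C\Lambda$ with $C$ large, the first inequality gives $3\beta\le\frac1{54}\sqrt{d/(K\lambda)}$. Lemma 2 and the second inequality then give

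$$D\ge\frac{\sqrt{d/K}}{54\,C_2\,\Lambda},$$

which is the stated bound. ∎

### Proof of Theorem 2

Put $Z(x)=\frac1K\sum_ke^{z_k(x)/\tau}$ and $a(x)=\tau\log Z(x)$. All outputs but one equal $e^{(z_k(x)-a(x))/\tau}/(K(m+1))$. By (F2) and (F3), $\delta(f)$ exceeds the defect of $x\mapsto(z_k(x)-a(x))_k$ by at most 2.

Let $F$ be the distribution function of $\xi_1$, which is $\sqrt d$-Lipschitz. Define

$$A_1=\sup_{x,t}\big|\mu_x((-\infty,t])-F(t)\big|,\qquad A_2=\sup_x|Z(x)-\mathbb EZ(x)|.$$

For a class of VC dimension $V$, the expected uniform deviation of an empirical measure on $K$ points is at most $C\sqrt{V/K}$ [17, Theorem 8.3.23]. Halfspaces have $V=d+1$, so $\mathbb EA_1\le C\sqrt{d/K}$.

The function $e^{u/\tau}-1$ vanishes at 0 and is $(e/\tau)$-Lipschitz on $[-1,1]$. Let $\sigma_k$ be independent random signs. Symmetrization and the contraction principle [18, Theorem 4.12] each cost a factor 2 and give

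$$\mathbb EA_2\le\frac{4e}{\tau K}\,\mathbb E\Big\|\sum_k\sigma_kw_k\Big\|\le\frac{4e}{\tau\sqrt K}.$$

Since $Z\ge1/e$ and $\mathbb EZ(x)$ does not depend on $x$, we have $|a(x)-a(x')|\le2e\tau A_2$. By (2.1),

$$\delta(f)\le2+K\big(2A_1+2e\tau\sqrt d\,A_2\big).$$

Taking expectations proves the bound.

Finally, $\|w_k-w_l\|<1$ means $\langle w_k,w_l\rangle>1/2$, which has probability at most $e^{-d/8}$. A union bound over the pairs proves the separation claim. ∎

### Proof of Corollary 1

Let $\nu$ be the law of $\sqrt d\,\xi_1$ for the first statement, and the standard normal law for the second. In both cases, condition 1 of Lemma 2 holds with $R=4$ and $\rho=1$, so $\kappa=8$. Take $B=T=4\sqrt\lambda$ and $\beta=2e^{-8\lambda}$. The tail bound in condition 2 holds in both cases, and the Fourier bound is immediate for the normal law.

For the sphere, the product formula for the Bessel function $J_{d/2-1}$ gives

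$$\hat\nu(t)=\prod_{n\ge1}\Big(1-\frac{dt^2}{j_n^2}\Big).$$

Here the positive zeros $j_n$ of that function satisfy $j_n>d/2-1$ and $\sum_nj_n^{-2}=1/(2d)$ [19, Chapter 15]. If $d\ge C\lambda$ with $C$ large, then $t\sqrt d\le d/2-1$ for all $0\le t\le32T$. In this range every factor lies in $[0,1]$, so $0\le\hat\nu(t)\le e^{-t^2/2}$. Thus condition 2 holds.

Since $d/K=e^{1-\lambda}$ and $\lambda\ge1$, we have $3\beta\le\frac1{54}\sqrt{d/(K\lambda)}$. By Lemma 2, any $D$ such that every $\mu_x$ is within $D$ of an affine image of $\nu$ satisfies $D\ge c\lambda^{-3/2}\sqrt{d/K}$. The interval distance is at most twice the Kolmogorov distance, and half-lines in a projection correspond to caps. Both statements follow. ∎

### Proof of Theorem 3

**Part 1.** The prototypes are distinct, so a point with $z_i=z_j$ is a limit of points with $z_i>z_j$ and also of points with $z_i<z_j$. Continuity and rank preservation therefore give $f_i(x)=f_j(x)$ if and only if $z_i(x)=z_j(x)$.

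Suppose that $\delta(f)<d-1$. For a set $S$ of $d-1$ classes, let $E_S$ be the subspace on which their logits coincide. It has dimension at least 2. Let $f_S$ be their common output on the unit sphere of $E_S$.

We claim that $f_S$ is constant. It suffices to prove this on each great circle $\Gamma\subset E_S$. Let $S'\supseteq S$ consist of the classes that tie with $S$ on all of $\Gamma$. Every other class ties with $S$ at only two points of $\Gamma$. Let $x_0\in\Gamma$ avoid these finitely many points.

On a small arc around $x_0$, the outputs of the classes outside $S'$ stay out of the interval of values taken by $f_S$. If $f_S$ took two values on this arc, a threshold between them would be crossed by exactly the classes in $S'$. This would give $\delta(f)\ge|S'|\ge d-1$. So $f_S$ is locally constant off a finite set, and by continuity it is constant. Call its value $\theta_S$.

If $|S\cup\tilde S|=d$, then all $d$ of these logits tie at some unit vector, because this imposes only $d-1$ linear equations. Hence $\theta_S=\theta_{\tilde S}$. Exchanging one class at a time shows that all the $\theta_S$ equal one number $\theta^*$.

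There is a unit vector $x$ at which at least $d$ logits attain the maximum. If the prototypes lie in an affine hyperplane, take its normal. Otherwise take the outer normal of a facet of their convex hull. No output at $x$ exceeds $\theta^*$, and no output at $-x$ is below $\theta^*$.

Now take $x'$ with pairwise distinct logits. At most one of its outputs equals $\theta^*$, so at least $(K-1)/2$ lie strictly on one side of $\theta^*$. Comparing $x'$ with $x$ or with $-x$ gives $\delta(f)\ge(K-1)/2\ge d-1$, a contradiction.

**Part 2.** By hypothesis, no $d+1$ logits coincide at any unit vector. By compactness, there is $\tau_0>0$ such that any $d+1$ logits at any unit vector span an interval of length at least $\tau_0$. Let $\tau<\tau_0$. Projection onto a closed convex set is continuous, and the convex hull of $\mathcal P_v$ consists of probability vectors.

Put $p=f(x)$ and $g=z(x)/\tau-p$. The optimality condition for the projection says that $p$ maximizes $\langle g,\cdot\rangle$ over the convex hull of $\mathcal P_v$. Group the classes into blocks on which $g$ is constant, and order the blocks by increasing $g$. By the rearrangement inequality, on a block occupying positions $r+1,\dots,r+n$, the vector $p$ is a convex combination of permutations of $(v_{r+1},\dots,v_{r+n})$.

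If $i$ is in a later block than $j$, then $p_i>p_j$ and $g_i>g_j$, so $z_i>z_j$. Within a block, $z_i-z_j=\tau(p_i-p_j)$. These two facts prove rank preservation. The second also shows that the logits in a block span at most $\tau$, so every block has at most $d$ classes. If all logits differ by more than $\tau$, the blocks are singletons and $p\in\mathcal P_v$.

Let $p_{(1)}\le\dots\le p_{(K)}$ be the sorted outputs, and let $\bar v[i,j]$ be the average of $v_i,\dots,v_j$. Suppose that position $j\ge d$ lies in the block $r+1,\dots,r+n$. The $j-r$ smallest entries of this block sum to at least $v_{r+1}+\dots+v_j$. Since $j-r\le d$,

$$p_{(j)}\ge\bar v[r+1,j]\ge\bar v[j-d+1,j].$$

The same argument for the largest entries of a block gives $p_{(i)}\le\bar v[i,i+d-1]$ for $i\le K-d+1$. Hence any two output vectors $p$ and $p'$ satisfy

$$p'_{(j-d+1)}\le p_{(j)}\qquad(d\le j\le K).$$

It follows that $N_\theta(p')\ge N_\theta(p)-(d-1)$ for every $\theta$. By (2.1), $\delta(f)\le d-1$, and Part 1 gives equality. ∎
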